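\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{enumitem}
\usepackage{tcolorbox}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\dff}{d_{\mathrm{ff}}}
\newcommand{\arank}{\operatorname{arank}}
\newcommand{\grank}{\operatorname{grank}}
\newcommand{\defect}{\operatorname{def}}
\newcommand{\Conf}{\operatorname{Conf}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Hom}{\operatorname{Hom}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\tcbset{keybox/.style={colback=blue!3,colframe=blue!35!black,
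  fonttitle=\bfseries\small,arc=2pt}}

\begin{document}

\begin{frontmatter}

\title{Rank, Token Symmetry, and Unavoidable Collapse:\\
A Sharp Law for the Rank a Transformer Can Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Residual connections and the MLP are regarded as the cures for rank
collapse in Transformers. Cirrincione (2026) stressed that the protection
is generic rather than deterministic, and proposed that collapse stems
from symmetries which the architecture leaves unbroken. This paper
determines, to leading order, how much rank can be guaranteed on
\emph{every} input. Let $n$ distinct tokens range over an $r$-dimensional
manifold in a residual stream of width $d$, and let $\kappa$ be the smaller
root of $(n-\kappa)(d-\kappa)=rn$.

Three results are proved. First, every continuous permutation-equivariant
network, whatever its depth, heads, MLP width and weights, has an input on
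which the affine rank of the output is at most
$\kappa+o(\min(n,d))+\log_2 n$. Second, one sufficiently wide residual MLP
with generic weights keeps the rank at least $\kappa-1$ on all inputs. For
$n=d$ the best guarantee is therefore $n-\sqrt{rn}+o(n)$, and attention
cannot improve it. Third, the benefit of symmetry breaking is computed: in
the proportional limit, if only $\nu$ positions remain interchangeable,
$rn$ is replaced by $r\nu$, down to the point where the other positions
supply the rank by themselves.

The obstruction is a characteristic class on a configuration space. Modulo
a large prime $p$ it is the $(p-1)/2$-th power of a rectangular Schur
polynomial. It is shown not to vanish by proving that these polynomials
are log canonical on the torus and passing from multiplier ideals to test
ideals.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Dong et al.~\cite{dong} showed that stacks of pure attention can drive all
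tokens to a common vector, and identified skip connections and the MLP as
the opposing forces. Cirrincione~\cite{cirrincione} re-examined these
components in terms of exact rank. That work argues that residual updates
raise the rank generically, estimates the MLP width needed to restore full
rank, and proposes, as a partly conjectural framework, that each kind of
collapse comes from an unbroken symmetry.

\paragraph{Three gaps}
\textbf{(i)} A generic statement allows exceptional inputs. Can better
weights, more depth or a wider MLP remove them? If not, how much rank is
lost on them?

\textbf{(ii)} Counting new directions gives the width needed to restore
the rank of one input. What width is needed to do so for all inputs with
the same weights?

\textbf{(iii)} Can an unbroken symmetry be proved to \emph{force} low rank
on distinct tokens, and how much rank is gained by breaking part of it?

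All three questions are answered by one equation. The symmetry involved is
the permutation of tokens.

\paragraph{Contributions}
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item \textbf{Rank Law} (\S\ref{sec:law}): the best rank that an
  equivariant network can guarantee is, to leading order, the smaller root
  of $(n-\kappa)(d-\kappa)=rn$.
\item \textbf{Optimality of the MLP} (\S\ref{sec:mlp}): one wide residual
  MLP attains the law. One MLP with $\dff=O(r)$ does not.
\item \textbf{Obstruction Theorem} (\S\ref{sec:obstruction}): a finite
  criterion, in terms of one polynomial over $\Fp$, under which a given
  number of affine dependencies is unavoidable.
\item \textbf{Balanced Monomial Theorem} (\S\ref{sec:schur}): the criterion
  holds asymptotically as far as a dimension count permits. This is the
  main technical step.
\item \textbf{Symmetry-Breaking Theorem} (\S\ref{sec:symmetry}): the sharp
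  law when only some of the positions are interchangeable.
\item \textbf{Design corollary} (\S\ref{sec:design}): guaranteeing rank
  $\theta n$ costs width $\theta n+r/(1-\theta)$.
\end{enumerate}

\paragraph{Relationship with Cirrincione}
The generic picture is retained: a wide MLP gives maximal rank on almost
every input (Proposition~\ref{prop:mlp}). What is added is that the
exceptional set cannot be removed, and that the loss on it is a constant
fraction of the rank when $n$, $d$ and $r$ are comparable. Token
permutation is not among the groups listed in~\cite{cirrincione}. For this
group, the principle proposed there becomes a quantitative theorem.

\section{Background}
\label{sec:background}

\paragraph{Notation}
Tokens are rows, $n\ge2$ is the sequence length and $d$ is the model
dimension. The \emph{affine rank} $\arank(Y)$ of $Y\in\R^{n\times d}$ is
the dimension of the affine hull of its rows. It differs from the matrix
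rank by at most one. The \emph{defect} counts affine dependencies:
\[
 \defect(Y)=n-1-\arank(Y)
 =\dim\Bigl\{w\in\R^n:\ \textstyle\sum_i w_i=0,\ w^\top Y=0\Bigr\}.
\]
The Schur polynomial of the partition with $a$ parts equal to $b$ is
written $s_{a\times b}$. Its tableau, bialternant and Jacobi--Trudi
formulas are used freely~\cite{macdonald}.

\paragraph{The setup}
Tokens range over a non-empty smooth submanifold $M\subseteq\R^d$ of
dimension $r\ge1$. It may be the subspace into which earlier layers have
contracted the representation, or the sphere produced by layer
normalisation. The inputs form the configuration space
\[
 \Conf_n(M)=\{(x_1,\dots,x_n)\in M^n:\ x_i\ne x_j\text{ for }i\ne j\}.
\]
A map $F:\Conf_n(M)\to\R^{n\times d}$ is \emph{equivariant} if
$F(\Pi X)=\Pi F(X)$ for every permutation matrix $\Pi$. It is
\emph{$\nu$-symmetric} if this holds for the permutations of the first
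$\nu$ positions.

Unmasked multi-head attention, residual connections, layer normalisation
with its usual stabilising constant, MLPs and content-dependent gates are
all continuous and equivariant. So is every composition of them, including
the BERT encoder as a function of its embedded input. Repeated tokens are
excluded because an equivariant map gives them equal outputs for a trivial
reason.

\paragraph{The law at a glance}
The leading terms in the three basic regimes are as follows.
\begin{center}
\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Regime & Rank on a generic input & Best rank on all inputs\\
\midrule
Long context, $\log n\ll d\ll n$ & $d$ & $d-r$\\
Balanced, $n=d$ & $n$ & $n-\sqrt{rn}$\\
Wide stream, $d\gg n$ & $n$ & $n(1-r/d)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}
\label{sec:related}

\paragraph{Rank collapse (Dong et al., 2021)}
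The analysis of~\cite{dong} has been extended to masks and layer
normalisation~\cite{wu}, long contexts~\cite{naitsaada} and small
weights~\cite{alman}. Everett~\cite{everett} studies how skip connections
and the design of the feed-forward block preserve rank across depth. These
results concern particular architectures and regimes of weights. The upper
bound proved here uses only continuity and symmetry.

\paragraph{Universality and its limits}
Transformers approximate continuous equivariant maps~\cite{yun}, and
attention dynamics can interpolate finite data
sets~\cite{agrachev,marcotte}. There is no conflict with the Rank Law,
which restricts the continuous equivariant maps themselves. A different
topological obstruction in equivariant learning, to continuous
canonicalisation, is due to Dym, Lawrence and Siegel~\cite{dym}.

\paragraph{Regular maps (Borsuk, 1957)}
Whether a token-wise map can have defect zero on all inputs is the
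classical problem of $k$-regular maps~\cite{borsuk}. Cohen and
Handel~\cite{cohenhandel} introduced characteristic classes of
configuration spaces to study it; see
also~\cite{chisholm,blzregular,bcclz,crabb}. Blagojevi\'c, Cohen, L\"uck and
Ziegler~\cite{bclz} used Chern classes modulo odd primes for the complex
version. The framework of \S\ref{sec:obstruction} comes from this
literature. Its theorems produce one dependency. Applied to disjoint groups
of tokens, they give a defect of at best about $nr/d$.

\paragraph{Coincidence theorems (Cohen and Lusk, 1976)}
For suitable $n$, one can force $r-1$ output coordinates to agree on all
tokens~\cite{cohenlusk,gromov,kha,bz}. This bounds the rank by about $d-r$,
and is the argument used below for long contexts. At $n=d$, both classical
methods yield a defect of about $r$. The true value is $\sqrt{rn}+o(n)$. To
the best of our knowledge the law in the proportional regime is new even
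for token-wise maps.

\paragraph{Multiplier ideals}
Howald~\cite{howald} computed the multiplier ideals of polynomials that are
non-degenerate for their Newton polyhedron. Rectangular Schur polynomials
can be singular on the torus, so that result does not apply.
Lemma~\ref{lem:slice} supplies the substitute for non-degeneracy.

\section{The Rank Law}
\label{sec:law}

\begin{definition}[Guaranteed rank]
The \emph{guaranteed rank} of $F$ is
\[
 \grank(F)=\min_{X\in\Conf_n(M)}\arank(F(X)).
\]
The smaller root of $(n-\kappa)(d-\kappa)=rn$ is denoted by
\[
 \kappa=\tfrac12\Bigl(n+d-\sqrt{(n-d)^2+4rn}\Bigr).
\]
\end{definition}

The two roots are non-negative, with sum $n+d$ and product $n(d-r)$. Hence
\begin{equation}
 \frac{n(d-r)}{n+d}\ \le\ \kappa\ \le\ \min(n,d).
 \label{eq:kappa}
\end{equation}

\begin{theorem}[Rank Law]
\label{thm:law}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the
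following holds for all $n\ge2$, all $1\le r\le d$ and every
$r$-dimensional submanifold $M\subseteq\R^d$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every continuous equivariant $F:\Conf_n(M)\to\R^{n\times d}$
satisfies
\[
 \grank(F)\le\kappa+\varepsilon\min(n,d)+\log_2 n+C_\varepsilon .
\]
\item Let $\phi:\R\to\R$ be real-analytic and not a polynomial, for example
GeLU, and let $\dff\ge(r+1)n$. For almost every choice of weights, the
residual MLP $F(X)_i=x_i+\phi(x_iW_1+b_1)W_2$ satisfies
\[
 \grank(F)\ge\kappa-1 .
\]
\end{enumerate}
\end{theorem}

Part~(ii) is proved in \S\ref{sec:mlp}. Part~(i) occupies
\S\S\ref{sec:obstruction}--\ref{sec:symmetry}.

\begin{remark}[The MLP as a Transformer block]
The map in~(ii) is a block whose attention output projection is zero. A
final layer normalisation with non-zero gains lowers its affine rank by at
most two. Indeed, centring has a one-dimensional kernel, positive row
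scaling preserves matrix rank, and the gain and bias form an invertible
affine map.
\end{remark}

The low-rank inputs do not have to be sought near collisions or at
infinity.

\begin{corollary}[Bounded, separated inputs]
\label{cor:separated}
If $M$ is a linear subspace, the bound in~(i) is met by an input with
$\|x_i\|\le1$ and $\|x_i-x_j\|\ge2/n$ for all $i\ne j$.
\end{corollary}

\begin{proof}
Put $e(x)=x/\|x\|$ and consider the spatial ranks
$R(X)_i=\frac1n\sum_{l\ne i}e(x_i-x_l)$. The map $R$ is continuous and
equivariant, with rows in the unit ball of $M$. In
$\langle R(X)_i-R(X)_j,\,e(x_i-x_j)\rangle$, the two terms involving only
$i$ and $j$ contribute $2/n$. Every other $l$ contributes a non-negative
amount, because $\langle e(x)-e(y),x-y\rangle\ge0$. Apply~(i) to
$F\circ R$.
\end{proof}

\section{What the MLP Can Guarantee}
\label{sec:mlp}

\subsection{A wide MLP attains the law}

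\begin{proposition}[Uniform rank of a generic MLP]
\label{prop:mlp}
Let $\iota:M\to\R^{d'}$ be smooth, and let $\phi$ and $\dff$ be as in
Theorem~\ref{thm:law}(ii). Put $F(X)_i=\iota(x_i)+\phi(x_iW_1+b_1)W_2$. For
almost every $(W_1,b_1,W_2)$, the rank $k=\arank(F(X))$ satisfies
\begin{equation}
 (n-1-k)(d'-k)\le rn\qquad\text{for every }X\in\Conf_n(M),
 \label{eq:codim}
\end{equation}
and $k=\min(n-1,d')$ for almost every $X$.
\end{proposition}

\begin{proof}
\textbf{Step 1 (the hidden features are always independent).}
This step is a finite-witness argument in the manner of~\cite{amir}. Let
$\Theta$ be the manifold of pairs $\xi=(X,w)$ with $X\in\Conf_n(M)$,
$\sum_iw_i=0$ and $\|w\|=1$. Its dimension is $rn+n-2<\dff$. For a neuron
$\omega=(\omega',\omega_0)\in\R^d\times\R$, put
\[
 g(\xi,\omega)=\sum_iw_i\,\phi(\langle x_i,\omega'\rangle+\omega_0).
\]
For fixed $\xi$ this analytic function of $\omega$ is not identically zero.
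Otherwise, choose $\omega'$ with the numbers $\langle x_i,\omega'\rangle$
distinct, and differentiate $g(\xi,(t\omega',\omega_0))$ $j$ times at
$t=0$. No derivative of $\phi$ vanishes identically, so
$\sum_iw_i\langle x_i,\omega'\rangle^j=0$ for all $j$. The Vandermonde
determinant then gives $w=0$.

At each zero of $g$ there is therefore a multi-index $\mu$ with
$\partial_\omega^\mu g=0$ and $\nabla_\omega\partial_\omega^\mu g\ne0$.
Consequently the set of $(\xi,\omega_1,\dots,\omega_{\dff})$ with
$g(\xi,\omega_j)=0$ for all $j$ is covered by countably many submanifolds
of codimension $\dff$. Since $\dff>\dim\Theta$, its projection to the space
of $(W_1,b_1)$ has measure zero. Outside this projection, the hidden
features of any $n$ distinct tokens are affinely independent.

\textbf{Step 2 (the output matrix).}
Fix such $(W_1,b_1)$. Send $(X,W_2)$ to the $(n-1)\times d'$ matrix with
rows $F(X)_i-F(X)_n$. By Step~1 this map is affine and surjective in $W_2$,
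so it is a submersion. The preimage of the matrices of rank $k$ is thus a
submanifold of codimension $(n-1-k)(d'-k)$. If this exceeds
$rn=\dim\Conf_n(M)$, its projection to the space of $W_2$ has measure zero.
If $k<\min(n-1,d')$, the preimage itself has measure zero. Fubini's theorem
gives both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(ii)]
Take $\iota(x)=x$. If $k+1>\min(n,d)$, then $k\ge\kappa$. Otherwise
\eqref{eq:codim} gives $(n-k-1)(d-k-1)\le rn$. Since $(n-t)(d-t)$ decreases
for $t\le\min(n,d)$, it follows that $k+1\ge\kappa$.
\end{proof}

\subsection{A constant expansion ratio does not}

Some lower bound on $\dff$ is needed in~(ii). The next argument is the grid
obstruction familiar from ridge interpolation~\cite{braess}.

\begin{proposition}[Narrow MLP]
\label{prop:grid}
Let $M$ be a linear subspace, and suppose that $\dff\le j(r-1)$ and $n=L^j$
for integers $j,L\ge2$. For any activation and any weights, one residual MLP
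has guaranteed rank at most $j\,n^{1-1/j}$.
\end{proposition}

\begin{proof}
Divide the neurons into $j$ groups of size at most $r-1$. Choose a non-zero
$z_l\in M$ orthogonal to the input weights of group $l$. If the lengths of
the $z_l$ decrease fast enough, the tokens $\sum_lk_lz_l$ with
$k\in\{1,\dots,L\}^j$ are distinct. Each output coordinate is a sum of
functions of $k$, each of which ignores at least one $k_l$. Every tensor
product of $j$ zero-sum vectors in $\R^L$ is therefore an affine dependency.
The rank is at most $L^j-(L-1)^j\le jL^{j-1}$.
\end{proof}

\section{Unbroken Symmetry as an Obstruction}
\label{sec:obstruction}

\subsection{The class of a large kernel}

The following is the real Thom--Porteous formula in even
corank~\cite{ronga,feher}. A proof of the form needed here is included.

\begin{lemma}[Degeneracy class]
\label{lem:porteous}
Let $E$ be a sum of $N$ complex line bundles over a manifold $B$, with Chern
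classes $c_1,\dots,c_N$. Let $1\le\alpha\le N$, $\beta\ge1$ and
$e=N-\alpha+\beta$. Let $\psi:E\to\R^{2e}$ be continuous and real-linear on
fibres. If
\[
 s_{\alpha\times\beta}(c_1^2,\dots,c_N^2)\ne0\quad\text{in }H^*(B;\Fp),
\]
then the kernel of $\psi$ on some fibre has real dimension at least
$2\alpha$.
\end{lemma}

\begin{proof}
Let $\pi$ be the bundle over $B$ of real $2\alpha$-planes in $E$, and let
$S$ be its tautological bundle. If the conclusion fails, $\psi$ gives a
nowhere-zero section of $\Hom(S,\R^{2e})=(S^*\otimes\C)^{\oplus e}$. The top
Chern class $\chi$ of this bundle then vanishes.

The fibre of $\pi$ is the Grassmannian of $2\alpha$-planes in $\R^{2N}$,
which is closed and orientable. The structure group $T=U(1)^N$ is connected.
Integration along the fibre is therefore defined over $\Z$ and commutes with
pull-back. So $\pi_*\chi$ is given by a universal polynomial in
$H^*(BT;\Z)=\Z[c_1,\dots,c_N]$, which can be computed by the localisation
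formula~\cite{atiyahbott}.

The $T$-fixed planes are the coordinate subspaces $\C^I$ with $|I|=\alpha$.
At $\C^I$, the bundle $S^*\otimes\C$ has weights $\pm c_i$ for $i\in I$. The
tangent space $\Hom_\R(\C^I,\C^{I^c})$ has weights $c_j\pm c_i$ for $i\in I$
and $j\notin I$. With $y_i=c_i^2$, this gives
\[
 \pi_*\chi=\pm\sum_{|I|=\alpha}
 \frac{\prod_{i\in I}y_i^{\,e}}{\prod_{i\in I,\,j\notin I}(y_i-y_j)} .
\]
The sign is the same for all $I$, since coordinate permutations lie in the
connected group $U(N)$ and so preserve the orientation of the fibre. The sum
is the Laplace expansion of the bialternant formula for
$s_{\alpha\times\beta}(y)$. Hence $\pi_*\chi\ne0$, a contradiction.
\end{proof}

\subsection{The Obstruction Theorem}

One fact about configuration spaces is required. It goes back to
F.~Cohen~\cite{cohen} and is Theorem~6.1 of~\cite{blzconfig}.

\begin{itemize}[leftmargin=2.8em]
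\item[\textbf{F1}] Let $p$ be an odd prime and $r\ge2$, and let $\Z/p$
permute the points of $\Conf_p(\R^r)$ cyclically. The map
$H^j(\Z/p;\Fp)\to H^j(\Conf_p(\R^r)/(\Z/p);\Fp)$ is injective for
$j\le(r-1)(p-1)$.
\end{itemize}

\begin{definition}[Obstruction polynomial]
Fix an odd prime $p$ and $m\ge1$, and put $q=(p-1)/2$. Define
$H_k\in\Fp[u_1,\dots,u_m]$, with $H_k=0$ for $k<0$, and
$\Delta_{\alpha,\beta}$ by
\[
 \sum_kH_kz^k=\prod_{l=1}^m\frac1{1-u_lz^q},\qquad
 \Delta_{\alpha,\beta}=\det\bigl(H_{\beta-i+j}\bigr)_{1\le i,j\le\alpha}.
\]
\end{definition}

Only the $H_k$ with $q\mid k$ are non-zero, and $H_{qk}$ is the complete
symmetric polynomial of degree $k$. When $q\mid\beta$, sorting rows and
columns by their residue modulo $q$ makes the matrix block diagonal. With
the Jacobi--Trudi formula this gives two instances of Littlewood's
factorisation at roots of unity:
\begin{align}
 \Delta_{qa,\,qb}&=s_{a\times b}(u_1,\dots,u_m)^q, \label{eq:power}\\
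 \Delta_{\alpha,\,qb}&=u_1^{\alpha b}
 \qquad\text{if $m=1$ and $\alpha\le q$}. \label{eq:single}
\end{align}

\begin{theorem}[Obstruction Theorem]
\label{thm:obstruction}
Let $r\ge2$, $mp\le\nu\le n$ and $\alpha,\beta\ge1$, with
\[
 2\alpha\le n-1,\qquad d\le n-2+2(\beta-\alpha).
\]
Suppose that $\Delta_{\alpha,\beta}$ contains a monomial whose exponents are
all at most $(r-1)/2$. Then every continuous $\nu$-symmetric $F$ has an
input $X$ with $\defect(F(X))\ge2\alpha$. The last $n-\nu$ tokens of $X$ may
be any prescribed distinct points of $M$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (a family of inputs).}
Fix the last $n-mp$ tokens. Choose $m$ disjoint open subsets of $M$, each
homeomorphic to $\R^r$, that avoid them. Let the $l$-th block of $p$ tokens
range over the $l$-th subset. The resulting family
$\mathcal C\cong\Conf_p(\R^r)^m$ carries a free action of $G=(\Z/p)^m$, and
$F$ is $G$-equivariant on it. Put $B=\mathcal C/G$.

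\textbf{Step 2 (dependencies as a kernel).}
Consider the zero-sum vectors of $\R^n$ as a real representation of $G$. It
is the sum of a trivial representation and $mq$ complex lines, indexed by
$l\le m$ and $1\le j\le q$. On the line $(l,j)$ the $l$-th generator acts by
$e^{2\pi\mathrm{i}j/p}$ and the others act trivially.

Discard one trivial real line if $n-1$ is odd. What remains is a sum $W$ of
$N=\lfloor(n-1)/2\rfloor$ complex characters. Let $E=\mathcal C\times_GW$.
By equivariance,
\[
 \psi[X,w]=w^\top F(X)
\]
is a well-defined map $E\to\R^d$, and its kernel consists of affine
dependencies of $F(X)$. Since $2N\ge n-2$, the target may be padded with
zeros to $\R^{2(N-\alpha+\beta)}$.

\textbf{Step 3 (the class does not vanish).}
Let $t_l\in H^2(B;\Fp)$ be the Chern class of the line $(l,1)$. The lines of
$E$ have classes $jt_l$ or $0$. The squares $1^2,\dots,q^2$ are exactly the
$q$-th roots of unity in $\Fp$, so
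\[
 \prod_{j=1}^q(1-j^2t_l^2z)=1-t_l^{p-1}z^q .
\]
By Jacobi--Trudi, the class in Lemma~\ref{lem:porteous} is
$\Delta_{\alpha,\beta}$ evaluated at $u_l=t_l^{p-1}$. Distinct monomials lie
in distinct summands of the K\"unneth decomposition of $H^*(B;\Fp)$. By F1,
a monomial in the $u_l$ with exponents at most $(r-1)/2$ is non-zero. The
lemma now applies.
\end{proof}

\subsection{Explicit bounds for wide streams and long contexts}

\begin{corollary}[Wide stream]
\label{cor:wide}
For every odd prime $p\le n$ and every continuous equivariant $F$,
\[
 \grank(F)\le n+1-\frac{(r-1)(p-1)}{d+p}.
\]
\end{corollary}

\begin{proof}
Take $m=1$, $b=\lceil d/(p-1)\rceil$, $\beta=qb$ and
$\alpha=\lfloor(r-1)/(2b)\rfloor$. Since $r\le d$, one has
$2\alpha<p-1\le n-1$. Also $d\le2\beta$. If $\alpha\ge1$,
Theorem~\ref{thm:obstruction} and \eqref{eq:single} give a defect of at
least $2\alpha$; for $\alpha=0$ this is trivial. Finally,
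$2\alpha\ge(r-1)/b-2$ and $b\le(d+p)/(p-1)$.
\end{proof}

The next bound follows from Gromov's binary-tree version of the Borsuk--Ulam
theorem~\cite{gromov}, whose proof is repeated here for a forest.

\begin{proposition}[Long context]
\label{prop:forest}
Let $s\le1+\log_2n$ be the number of ones in the binary expansion of $n$.
Every continuous equivariant $F$ satisfies $\grank(F)\le d-r+s$.
\end{proposition}

\begin{proof}
The case $r=1$ is trivial. For $r\ge2$, identify an open subset of $M$ with
$\R^r$. Let the positions be the leaves of $s$ perfect binary trees of
different heights, and let $V$ be the set of internal nodes. For a leaf $i$
below $v$, let $\epsilon(i,v)=\pm1$ record whether it is on the left or the
right. For $z\in\mathcal Z=(S^{r-1})^V$ put
\[
 x_i(z)=o_i+\sum_{v\text{ above }i}\epsilon(i,v)\,3^{-\operatorname{depth}(v)}z_v ,
\]
where $o_i$ depends only on the tree, and different trees are placed far
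apart. These tokens are distinct.

The automorphism group $\Gamma$ of the forest has order $2^{|V|}$. It acts on
$\mathcal Z$ by permuting the $z_v$, with a sign wherever left and right are
exchanged, and $z\mapsto X(z)$ is equivariant. The action is free, since a
non-trivial automorphism fixes some node and exchanges its children.

Let $\operatorname{pr}$ be the projection to the first $r-1$ coordinates.
The vectors
\[
 \Psi_v(z)=\sum_{i\text{ below }v}\epsilon(i,v)\operatorname{pr}F(X(z))_i
\]
transform by the same signed permutations. They define a section of a vector
bundle over the closed manifold $\mathcal Z/\Gamma$, of rank equal to its
dimension. The section $(\operatorname{pr}z_v)_v$ of the same bundle has
exactly one zero, which is transverse. The top Stiefel--Whitney class is
thus non-zero, and $\Psi$ has a zero.

At that zero, induction from the leaves shows that
$\operatorname{pr}F(X)_i$ is constant on each tree. Hence
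$\arank(F(X))\le(s-1)+d-(r-1)$.
\end{proof}

\section{The Balanced Monomial Theorem}
\label{sec:schur}

When $n$, $d$ and $r$ are comparable, the two explicit bounds fall short of
the law, and \eqref{eq:power} must be used. The average exponent in a
monomial of $s_{a\times b}^{\,q}$ is $qab/m$. A sharp result requires a
monomial with no exponent much above this average and with a coefficient
not divisible by $p$. Positivity of the coefficients over $\Z$ says nothing
about the second condition.

\begin{theorem}[Balanced Monomial Theorem]
\label{thm:balanced}
Let $1\le a\le m$ and $b\ge1$, and put $f=s_{a\times b}(u_1,\dots,u_m)$. Let
$\sigma>ab/(2m)$ be an integer. For every sufficiently large prime $p$, the
reduction of $f^{(p-1)/2}$ modulo $p$ contains a monomial whose exponents
are all smaller than $\sigma p$.
\end{theorem}

Two published results are used. For a holomorphic function $g$ and a compact
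set $K$, let $c_K(g)$ be the supremum of the $c$ for which $|g|^{-2c}$ is
integrable near $K$. It is the infimum of $c_v(g)$ over $v\in K$. The function
$g$ is \emph{log canonical} at $v$ if $c_v(g)\ge1$.

\begin{itemize}[leftmargin=2.8em]
\item[\textbf{F2}] (Demailly and Koll\'ar~\cite[Proposition~2.2 and
Theorem~0.2(3)]{dk}.) If $Y$ is a complex submanifold through $v$ and
$g|_Y\not\equiv0$ near $v$, then $c_v(g)\ge c_v(g|_Y)$. If $c<c_K(g)$ and
holomorphic functions $g_j$ converge locally uniformly to $g$, then
$\int_K|g_j|^{-2c}\to\int_K|g|^{-2c}$.

\item[\textbf{F3}] (Hara and Yoshida~\cite{hy};
see~\cite[Theorem~3.2]{mtw}.) Let $0\ne f\in\Z[u]$ vanish at the origin, and
fix $c>0$. The multiplier ideal $\mathcal J(f^c)$ at the origin consists of
the $h$ for which $|h|^2|f|^{-2c}$ is locally
integrable~\cite[\S9.3.D]{lazarsfeld}. For all large $p$, its reduction
modulo $p$ is the test ideal $\tau(f^c)$ in the local ring $\Fp[u]_{(u)}$.
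Moreover, let $J$ be a proper ideal of that ring, and let $J^{[p]}$ be
generated by the $p$-th powers of its elements. If $f^j\in J^{[p]}$ for some
$j\le cp$, then $\tau(f^c)\subseteq J$
\cite[Propositions~1.9 and~2.7, Lemma~2.6]{mtw}.
\end{itemize}

\subsection{Rectangular Schur polynomials on the torus}

\begin{lemma}[Normal-crossing slice]
\label{lem:slice}
For every $v\in(\C^*)^m$ there is a set $S\subseteq\{1,\dots,m\}$ such that,
on the slice $\{u_i=v_i\text{ for }i\notin S\}$,
\[
 f(u)=U(u)\prod_{i\in S}(u_i-v_i)
\]
for a polynomial $U$ with $U(v)\ne0$. Consequently $f$ is log canonical at
every point of $(\C^*)^m$.
\end{lemma}

\begin{proof}
The last assertion follows from the first and F2. If $f(v)\ne0$, take
$S=\varnothing$. Assume $f(v)=0$. Then $a<m$, since $s_{m\times b}$ is a
monomial.

\textbf{Step 1 (an interpolation problem).}
Put $L=b+m-a$ and consider the $m$-dimensional space
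\[
 \mathcal V=\{A+z^LB:\ \deg A<m-a,\ \deg B<a\}\subset\C[z].
\]
Let $P_u=\prod_i(z-u_i)$, and let $T_u:\mathcal V\to\C[z]_{<m}$ take the
remainder modulo $P_u$. In the monomial bases, $\det T_u=\pm f(u)$. For
distinct $u_i$ this is the bialternant formula, as is seen by evaluating at
the $u_i$. It extends to all $u$ by continuity. Write $P=P_v$,
$\mathcal K=\ker T_v$ and $c=\dim\mathcal K\ge1$.

\textbf{Step 2 (the kernel).}
A non-zero element $A+z^LB$ of $\mathcal K$ has $A\ne0$ and $B\ne0$, because
$\deg P=m$ and $P(0)\ne0$. For two elements of $\mathcal K$, the polynomial
$A_1B_2-A_2B_1$ is divisible by $P$ and has degree at most $m-2$, so it is
zero. All the fractions $A/B$ thus have the same reduced form $A_0/B_0$.

Put $E=A_0+z^LB_0$, $P_0=\gcd(P,E)$, $P_1=P/P_0$, $Q=E/P_0$ and $e=\deg P_1$.
The elements of $\mathcal V$ with $AB_0=A_0B$ are the $GE$ with
\[
 \deg G\le\min(m-a-1-\deg A_0,\ a-1-\deg B_0).
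\]
Such an element lies in $\mathcal K$ exactly when $P_1\mid G$. The minimum
above therefore equals $c+e-1$. Since $P_1E=PQ$,
\begin{equation}
\begin{gathered}
 \mathcal K=\{GPQ:\ \deg G<c\},\\
 \deg A_0\le m-a-c-e,\qquad \deg B_0\le a-c-e .
\end{gathered}
\label{eq:kernel}
\end{equation}

\textbf{Step 3 (a Wronskian count).}
With $D=z^LB_0$, one has
\[
 E'D-ED'=z^{L-1}\Omega,\qquad \Omega=z(A_0'B_0-A_0B_0')-LA_0B_0 .
\]
Here $\Omega\ne0$, because $\deg A_0<L$ and so $A_0/D$ is not constant. By
\eqref{eq:kernel}, $\deg\Omega\le m-2c-2e$.

Let $Z$ be the set of distinct roots of $P_0$. Each $\zeta\in Z$ is non-zero,
so $\ord_\zeta\Omega\ge\ord_\zeta E-1$. Summing over $Z$ and using
$\deg P_0=m-e$ gives
\[
 \sum_{\zeta\in Z}\ord_\zeta Q
 \le(m-2c-2e)+|Z|-(m-e)=|Z|-2c-e .
\]
Thus $Q$ is non-zero at $2c+e$ or more points of $Z$. At most $e$ of them are
roots of $P_1$. After relabelling the variables, it may therefore be assumed
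that $v_1,\dots,v_c$ are distinct roots of $P_0$ at which neither $Q$ nor
$P_1$ vanishes. Put
\[
 S=\{1,\dots,c\},\qquad R_u=\prod_{i\le c}(z-u_i),\qquad P^*=P/R_v .
\]

\textbf{Step 4 (removing these roots does not enlarge the kernel).}
Suppose that $P^*$ divides $\Phi=A+z^LB\in\mathcal V$. Then
$AB_0-A_0B=\Phi B_0-EB$ is divisible by $P_0/R_v$, which has degree $m-e-c$.
By \eqref{eq:kernel} its own degree is smaller, so it vanishes. Hence
$\Phi=GE$ for a polynomial $G$.

At a root $\zeta$ of $P_1$, one has $\ord_\zeta P^*=\ord_\zeta P$ and
$\ord_\zeta E=\ord_\zeta P_0$. So $P^*\mid GE$ forces $P_1\mid G$, that is,
$\Phi\in\mathcal K$.

\textbf{Step 5 (the determinant on the slice).}
On the slice, $P_u=P^*R_u$. Complete the basis $z^jPQ$, $j<c$, of
$\mathcal K$ to a basis of $\mathcal V$. In $\C[z]_{<m}$ use the basis
$z^jP^*$, $j<c$, followed by $z^j$, $j<m-c$. Neither basis depends on $u$.
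Since
\[
 T_u(z^jPQ)=P^*\cdot\bigl(z^jR_vQ\bmod R_u\bigr),
\]
the matrix of $T_u$ is block triangular.

The second diagonal block is reduction modulo $P^*$ on a complement of
$\mathcal K$. It does not depend on $u$ and is invertible by Step~4. The
first block is multiplication by $R_vQ$ on $\C[z]/(R_u)$. Its determinant is
\[
 \prod_{i\le c}R_v(u_i)Q(u_i)
 =\prod_{i\le c}(u_i-v_i)\cdot\prod_{i\le c}Q(u_i)
  \cdot\prod_{\substack{i,j\le c\\ i\ne j}}(u_i-v_j).
\]
The last two products are non-zero at $u=v$.
\end{proof}

\subsection{From the torus to characteristic $p$}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
\textbf{Step 1 (a bound at all scales).}
Let $K=\{u\in\C^m:\frac12\le|u_i|\le1\text{ for all }i\}$. For
$\rho\in(0,\infty)^m$ put
\[
 \Lambda(\rho)=\max_{|I|=a}\prod_{i\in I}\rho_i^b,\qquad
 f_\rho(u)=\frac{f(\rho_1u_1,\dots,\rho_mu_m)}{\Lambda(\rho)} .
\]
It is claimed that
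\begin{equation}
 C_0=\sup_\rho\int_K|f_\rho|^{-1}<\infty .
 \label{eq:uniform}
\end{equation}
If not, the integrals tend to infinity along some sequence. By symmetry, and
after passing to a subsequence, $\rho_1\ge\dots\ge\rho_m$ and
$\rho_i/\rho_a\to\lambda_i\in[0,\infty]$. Let $I_\infty$, $I_1$ and $I_0$ be
the sets of indices at which $\lambda_i$ is infinite, finite and positive,
and zero. Then $a\in I_1$, so $a'=a-|I_\infty|$ satisfies
$1\le a'\le|I_1|$.

A monomial $u^\mu$ of $f$ has degree $ab$ and exponents at most $b$. In
$f_\rho$ it is multiplied by
\[
 \prod_{i\le a}(\rho_i/\rho_a)^{\mu_i-b}\prod_{i>a}(\rho_i/\rho_a)^{\mu_i},
\]
where every factor is at most one. It survives in the limit exactly when
$\mu_i=b$ on $I_\infty$ and $\mu_i=0$ on $I_0$. In the tableau formula, the
first condition says that row $i$ is filled with the entry $i$ for each
$i\in I_\infty$. Therefore $f_\rho$ converges coefficientwise to a positive
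multiple of
\[
 g(u)=\prod_{i\in I_\infty}u_i^b\cdot
 s_{a'\times b}\bigl((\lambda_iu_i)_{i\in I_1}\bigr).
\]
Lemma~\ref{lem:slice}, applied to the smaller rectangle, gives
$c_K(g)\ge1$. By F2 with $c=\frac12$, the integrals converge to the finite
number $\int_K|g|^{-1}$. This proves \eqref{eq:uniform}.

\textbf{Step 2 (the multiplier ideal).}
Let $h=(u_1\cdots u_m)^{\sigma-1}$. Up to a null set, the unit polydisc is
covered by the sets $\rho K$ with $\rho_i\in\{1,\frac12,\frac14,\dots\}$. A
maximum is at least a geometric mean, so
$\Lambda(\rho)\ge\prod_i\rho_i^{ab/m}$. A change of variables gives
\[
 \int_{\rho K}\frac{|h|^2}{|f|}
 \le C_0\,\frac{\prod_i\rho_i^{2\sigma}}{\Lambda(\rho)}
 \le C_0\prod_i\rho_i^{\,2\sigma-ab/m}.
\]
The exponent is positive, so the sum over $\rho$ converges. Thus
$h\in\mathcal J(f^{1/2})$.

\textbf{Step 3 (reduction modulo $p$).}
By F3, $h\in\tau(f^{1/2})$ for all large $p$. Let
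$J=(u_1^\sigma,\dots,u_m^\sigma)$. Since $h\notin J$, the second part of F3
shows that
\[
 f^{(p-1)/2}\notin J^{[p]}=(u_1^{\sigma p},\dots,u_m^{\sigma p}).
\]
This is the assertion.
\end{proof}

\section{Symmetry Breaking and the Proof of the Rank Law}
\label{sec:symmetry}

\subsection{The Symmetry-Breaking Theorem}

Let $\rho_\nu$ denote the largest guaranteed rank of a continuous
$\nu$-symmetric map $\Conf_n(M)\to\R^{n\times d}$. Such a map may treat each
of the last $n-\nu$ positions in its own way.

\begin{theorem}[Symmetry-Breaking Theorem]
\label{thm:breaking}
Let $n\to\infty$ with
\[
 d/n\to\delta\in(0,\infty),\qquad r/n\to\gamma\in(0,\delta],\qquad
 \nu/n\to\eta\in(0,1].
\]
Let $\theta_0$ be the smaller root of $(1-\theta)(\delta-\theta)=\gamma\eta$.
Then, for any choice of the manifolds $M$,
\[
 \frac{\rho_\nu}{n}\longrightarrow
 \theta^*=\max\bigl\{\theta_0,\ \min(1-\eta,\delta)\bigr\}.
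\]
\end{theorem}

\begin{proof}
\textbf{Step 1 (lower bound).}
Put $\ell=n-\nu$. If $\ell\ge d$, send the last $\ell$ positions onto a basis
of $\R^d$ and the others to zero. The rank is then at least $d-1$, and
$\theta^*\le\delta$.

If $\ell<d$, send the last $\ell$ positions to the first $\ell$ coordinate
vectors. Map the other tokens into the complementary $\R^{d-\ell}$ by
Proposition~\ref{prop:mlp}, with $\iota=0$ and $\nu$ tokens. Every affine
dependency vanishes on the last $\ell$ positions. So the total rank is
$k=\ell+k'$, where $k'$ is the rank of the first $\nu$ outputs. Inequality
\eqref{eq:codim} reads $(n-1-k)(d-k)\le r\nu$, and $k\ge\ell$. Together the
two cases give $\liminf\rho_\nu/n\ge\theta^*$.

\textbf{Step 2 (choice of a rectangle).}
The upper bound is trivial if $\theta^*=\min(1,\delta)$. Otherwise fix
$\theta$ with $\theta^*<\theta<\min(1,\delta)$. Then $1-\theta<\eta$ and
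$(1-\theta)(\delta-\theta)<\gamma\eta$. For an integer $m$ put
\[
 a=\Bigl\lfloor\frac{(1-\theta)m}{\eta}\Bigr\rfloor,\qquad
 b=a+\Bigl\lceil\frac{(\delta-1)m}{\eta}\Bigr\rceil+1,\qquad
 \sigma=\Bigl\lfloor\frac{ab}{2m}\Bigr\rfloor+1 .
\]
As $m\to\infty$,
\[
 \frac{a\eta}{m}\to1-\theta,\qquad
 \frac{b\eta}{m}\to\delta-\theta,\qquad
 \frac{2\sigma\eta}{m}\to\frac{(1-\theta)(\delta-\theta)}{\eta}<\gamma .
\]
Fix any $m$ large enough that $1\le a\le m$, $b\ge1$ and
$2\sigma\eta/m<\gamma$. By construction, $(b-a)\eta/m>\delta-1$.

\textbf{Step 3 (choice of a prime).}
Now let $n\to\infty$ with $m,a,b,\sigma$ fixed. Let $p$ be the largest prime
not exceeding $\nu/m$. By the prime number theorem, $p/n\to\eta/m$. For large
$n$, therefore,
\[
 \sigma p\le\frac{r-1}{2},\qquad d\le n-2+(b-a)(p-1),
\]
and $p$ is large enough for Theorem~\ref{thm:balanced}. By that theorem and
\eqref{eq:power}, the polynomial $\Delta_{qa,qb}$ contains a monomial with
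exponents at most $(r-1)/2$. Also $2qa\le m(p-1)\le n-1$.

Theorem~\ref{thm:obstruction} now gives every continuous $\nu$-symmetric map
an input of defect at least $a(p-1)$. Hence
\[
 \limsup\frac{\rho_\nu}{n}\le1-\frac{a\eta}{m}\le\theta+\frac1m .
\]
Let $m\to\infty$ and then $\theta\downarrow\theta^*$.
\end{proof}

\begin{remark}[The input need not be degenerate]
The upper bound holds with the last $n-\nu$ tokens prescribed. If $M$ is a
linear subspace and $\gamma<1$, prescribe $r+1$ affinely independent tokens.
The input then has the largest possible affine rank $r$, and the bound holds
with $\eta=1-\gamma$. For $n=d=4r$, every continuous equivariant network thus
has an input of affine rank $r$ whose output has rank at most
$(1-\sqrt3/4+o(1))n\approx0.57\,n$.
\end{remark}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(i)]
Suppose that no $C_\varepsilon$ exists. Then there is a sequence of instances
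along which
\[
 \grank(F)-\kappa-\varepsilon\min(n,d)-\log_2n\to\infty .
\]
Since $\grank(F)\le\min(n,d)$, both $n$ and $d$ tend to infinity. Pass to a
subsequence with $d/n\to\delta\in[0,\infty]$.

If $\delta=0$, then \eqref{eq:kappa} gives $\kappa\ge d-r-o(d)$. This
contradicts Proposition~\ref{prop:forest}.

If $\delta=\infty$, then \eqref{eq:kappa} gives $\kappa\ge n(1-r/d)-o(n)$.
Corollary~\ref{cor:wide}, with the largest prime $p\le n$, gives
$\grank(F)\le n(1-r/d)+o(n)$. This is again a contradiction.

If $0<\delta<\infty$, assume also that $r/n\to\gamma$. For $\gamma=0$ one has
$\kappa=\min(n,d)-o(n)$, and the trivial bound suffices. For $\gamma>0$,
Theorem~\ref{thm:breaking} with $\nu=n$ gives $\grank(F)\le\kappa+o(n)$. This
excludes the last case.
\end{proof}

\section{Design Implication: The Width of a Rank Guarantee}
\label{sec:design}

\begin{corollary}[Width law]
Let $0<\theta<1$, $d/n\to\delta<\infty$ and $r/n\to\gamma>0$. Continuous
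equivariant networks with guaranteed rank at least $(\theta-o(1))n$ exist if
and only if
\[
 \delta\ \ge\ \theta+\frac{\gamma}{1-\theta}.
\]
When they exist, one residual MLP suffices.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:law}, the condition is $\theta\le\lim\kappa/n$. For
$\theta<1$ this is equivalent to $(1-\theta)(\delta-\theta)\ge\gamma$.
\end{proof}

For example, rank $0.9\,n$ on a generic input needs $d\approx0.9\,n$. The same
rank on every input needs $d\approx0.9\,n+10\,r$.

\begin{tcolorbox}[keybox,title={What limits a rank guarantee}]
Once the MLP is wide enough, additional depth, heads and neurons do not
change the leading term. For given $n$ and $r$, it improves only with a
\textbf{wider residual stream} or with \textbf{less symmetry between
positions}.
\end{tcolorbox}

\section{Discussion}
\label{sec:discussion}

\paragraph{Relationship with collapse in depth}
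The collapse of~\cite{dong} is produced by repeated averaging, and a change
of weights or architecture can remove it. The loss found here is a limit on
restoring rank, and it is present in every continuous equivariant network at
every stage of training. When $r=d$ and $n$ is a power of two,
Proposition~\ref{prop:forest} shows that some input with distinct tokens has
collinear outputs. No such network then has a better guarantee than the
identity.

\paragraph{Position-dependent components}
Causal masks, rotary encodings and the position-gated output projection
of~\cite{cirrincione} break token symmetry, so Theorem~\ref{thm:law}(i) does
not cover them. Theorem~\ref{thm:breaking} shows that treating $o(n)$ special
positions separately leaves the leading term unchanged in the proportional
regime.

\paragraph{Scope}
The results concern the worst case over a continuum of hidden states. They
do not assert that a sentence over a finite vocabulary produces one of the
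low-rank states, or that such states are frequent. Near one of them, the
missing singular values of the centred output are small by continuity.

\section{Directions for further work}
\label{sec:open}

\paragraph{An effective error term}
The proof gives no explicit value of $C_\varepsilon$, because F3 does not say
how large $p$ must be. At a given size, Theorem~\ref{thm:obstruction} is a
finite criterion, and Corollary~\ref{cor:wide} and
Proposition~\ref{prop:forest} are explicit. The Rank Law does not determine
losses of order $o(\min(n,d))$.

\paragraph{The least feed-forward width}
Width $(r+1)n$ attains the law. By Proposition~\ref{prop:grid}, a single MLP
with $\dff=4d$ does not, when $M$ is linear and $r<d$ and $n$ grow in fixed
proportion. The threshold between these widths, and its dependence on depth,
are not determined here.

\paragraph{Constant separation}
Corollary~\ref{cor:separated} separates the tokens by $2/n$. It is natural to
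ask whether the same law holds approximately when they are separated by a
small constant.

\section{Conclusion}
\label{sec:conclusion}

Token symmetry and continuity alone limit the rank that a Transformer can
guarantee. To leading order, the limit is the point at which the product of
the two rank deficits, $(n-\kappa)(d-\kappa)$, equals the number $rn$ of
continuous degrees of freedom in the input. One wide MLP reaches this limit,
and no equivariant arrangement of attention, residual connections and
normalisation exceeds it. When some positions are made distinguishable, only
the interchangeable tokens count on the right-hand side.

\begin{thebibliography}{99}
\small

\bibitem{agrachev} A.~Agrachev, C.~Letrouit, Generic controllability of
equivariant systems and applications to particle systems and neural networks,
arXiv:2404.08289.

\bibitem{alman} J.~Alman, Z.~Song, Only large weights (and not skip
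connections) can prevent the perils of rank collapse, arXiv:2505.16284.

\bibitem{amir} T.~Amir, S.~Gortler, I.~Avni, R.~Ravina, N.~Dym, Neural
injective functions for multisets, measures and graphs via a finite witness
theorem, NeurIPS, 2023.

\bibitem{atiyahbott} M.~F.~Atiyah, R.~Bott, The moment map and equivariant
cohomology, Topology 23 (1984).

\bibitem{bcclz} P.~Blagojevi\'c, F.~Cohen, M.~Crabb, W.~L\"uck, G.~Ziegler,
Equivariant Cohomology of Configuration Spaces Mod~2: The State of the Art,
Lecture Notes in Math.\ 2282, Springer, 2021.

\bibitem{bclz} P.~Blagojevi\'c, F.~Cohen, W.~L\"uck, G.~Ziegler, On complex
highly regular embeddings and the extended Vassiliev conjecture, Int.\ Math.\
Res.\ Not.\ (2016), arXiv:1410.6052.

\bibitem{blzconfig} P.~Blagojevi\'c, W.~L\"uck, G.~Ziegler, Equivariant
topology of configuration spaces, J.~Topol.\ 8 (2015), arXiv:1207.2852.

\bibitem{blzregular} P.~Blagojevi\'c, W.~L\"uck, G.~Ziegler, On highly regular
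embeddings, Trans.\ Amer.\ Math.\ Soc.\ 368 (2016), arXiv:1305.7483.

\bibitem{bz} P.~Blagojevi\'c, G.~Ziegler, Convex equipartitions via
equivariant obstruction theory, Israel J.\ Math.\ 200 (2014).

\bibitem{borsuk} K.~Borsuk, On the $k$-independent subsets of the Euclidean
space and of the Hilbert space, Bull.\ Acad.\ Polon.\ Sci.\ 5 (1957).

\bibitem{braess} D.~Braess, A.~Pinkus, Interpolation by ridge functions,
J.~Approx.\ Theory 73 (1993).

\bibitem{chisholm} M.~Chisholm, $k$-regular mappings of $2^n$-dimensional
Euclidean space, Proc.\ Amer.\ Math.\ Soc.\ 74 (1979).

\bibitem{cirrincione} G.~Cirrincione, Rank, head-channel non-identifiability,
and symmetry breaking: a precise analysis of representational collapse in
Transformers, arXiv:2604.23681.

\bibitem{cohen} F.~Cohen, The homology of $\mathcal C_{n+1}$-spaces, $n\ge0$,
in: The Homology of Iterated Loop Spaces, Lecture Notes in Math.\ 533,
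Springer, 1976.

\bibitem{cohenhandel} F.~Cohen, D.~Handel, $k$-regular embeddings of the
plane, Proc.\ Amer.\ Math.\ Soc.\ 72 (1978).

\bibitem{cohenlusk} F.~Cohen, E.~Lusk, Configuration-like spaces and the
Borsuk--Ulam theorem, Proc.\ Amer.\ Math.\ Soc.\ 56 (1976).

\bibitem{crabb} M.~C.~Crabb, On regular maps and parallel lines,
arXiv:2207.03131.

\bibitem{dk} J.-P.~Demailly, J.~Koll\'ar, Semi-continuity of complex
singularity exponents and K\"ahler--Einstein metrics on Fano orbifolds, Ann.\
Sci.\ \'Ecole Norm.\ Sup.\ 34 (2001), arXiv:math/9910118.

\bibitem{dong} Y.~Dong, J.-B.~Cordonnier, A.~Loukas, Attention is not all you
need: pure attention loses rank doubly exponentially with depth, ICML, 2021.

\bibitem{dym} N.~Dym, H.~Lawrence, J.~Siegel, Equivariant frames and the
impossibility of continuous canonicalization, ICML, 2024.

\bibitem{everett} K.~Everett, Transforming rank: how architecture navigates
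the spectral pathologies of depth, arXiv:2607.14018.

\bibitem{feher} L.~Feh\'er, R.~Rim\'anyi, Thom polynomials with integer
coefficients, Illinois J.\ Math.\ 46 (2002).

\bibitem{gromov} M.~Gromov, Isoperimetry of waists and concentration of maps,
Geom.\ Funct.\ Anal.\ 13 (2003).

\bibitem{hy} N.~Hara, K.~Yoshida, A generalization of tight closure and
multiplier ideals, Trans.\ Amer.\ Math.\ Soc.\ 355 (2003).

\bibitem{howald} J.~Howald, Multiplier ideals of sufficiently general
polynomials, arXiv:math/0303203.

\bibitem{kha} R.~Karasev, A.~Hubard, B.~Aronov, Convex equipartitions: the
spicy chicken theorem, Geom.\ Dedicata 170 (2014).

\bibitem{lazarsfeld} R.~Lazarsfeld, Positivity in Algebraic Geometry~II,
Springer, 2004.

\bibitem{macdonald} I.~G.~Macdonald, Symmetric Functions and Hall Polynomials,
2nd ed., Oxford University Press, 1995.

\bibitem{marcotte} S.~Marcotte, J.~Bruna, Universal interpolation for deep
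residual self-attention networks, arXiv:2610.01981.

\bibitem{mtw} M.~Musta\c{t}\u{a}, S.~Takagi, K.~Watanabe, F-thresholds and
Bernstein--Sato polynomials, in: European Congress of Mathematics, Eur.\
Math.\ Soc., 2005, arXiv:math/0411170.

\bibitem{naitsaada} T.~Nait Saada, A.~Naderi, J.~Tanner, Mind the gap: a
spectral analysis of rank collapse and signal propagation in attention layers,
arXiv:2410.07799.

\bibitem{ronga} F.~Ronga, Le calcul de la classe de cohomologie enti\`ere
duale \`a $\overline\Sigma^k$, in: Proceedings of Liverpool Singularities
Symposium~I, Lecture Notes in Math.\ 192, Springer, 1971.

\bibitem{wu} X.~Wu, A.~Ajorlou, Y.~Wang, S.~Jegelka, A.~Jadbabaie, On the role
of attention masks and LayerNorm in Transformers, NeurIPS, 2024.

\bibitem{yun} C.~Yun, S.~Bhojanapalli, A.~S.~Rawat, S.~Reddi, S.~Kumar, Are
Transformers universal approximators of sequence-to-sequence functions?, ICLR,
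2020.

\end{thebibliography}

\end{document}
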